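# How Many Filters Does a Sector Cost? A Second-Order Law for Complex Spectral Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex spectral filtering compresses $W$ past inputs using the top eigenvectors of a matrix attached to a sector of the unit disk. For a sector of half-angle $\beta$, the spectrum of this matrix has been observed to collapse near the Shannon number $\beta W/\pi$. We determine where the collapse begins and how fast it proceeds, with sharp constants. We also find, to second order, the least number of fixed filters that approximate every mode in the sector. At high accuracy the eigenvector filters attain this optimum. Slepian sequences do not: their excess over the Shannon number is larger by the factor $\max\{4/3,\,2\pi/(3\beta)\}$.

## 1 Introduction

Spectral filtering predicts an unknown linear dynamical system from a few fixed linear features of its input history [6]. Hazan and Marsden [5] apply it to systems whose eigenvalues lie in a sector. Their filters are eigenvectors of the Hadamard product of a Hilbert-type matrix and Slepian's prolate matrix, and their experiments show a transition near the Shannon number.

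The Shannon number already counts the undamped modes, which lie on the arc of the sector. This suggests a question: **what do the damped modes cost?** The analysis of [5] multiplies the effective ranks of the two factors. We show that the cost is additive and compute it.

### 1.1 Problem Setup

Fix $\beta\in(0,\pi)$ and a window $W\ge3$. Write
$$\mathbb C_\beta=\{|z|\le1,\ |\arg z|\le\beta\},\qquad \mu_W(z)=(1,z,\dots,z^{W-1})^\top,\qquad k^\star=\lceil\beta W/\pi\rceil .$$
A diagonalizable system with eigenvalues $z_j\in\mathbb C_\beta$ and memory $W$ has output
$$y_{t+1}=\sum_j\gamma_j\,\mu_W(z_j)^\top U_t,\tag{1}$$
where $U_t$ lists the last $W$ inputs. The Spectral Information Matrix of [5] and the prolate matrix are
$$Z=\int_{\mathbb C_\beta}\mu_W\mu_W^\dagger\,dA,\qquad S=\int_{-\beta}^{\beta}\mu_W(e^{i\omega})\mu_W(e^{i\omega})^\dagger\,d\omega .$$
The eigenvectors of $S$ are the Slepian sequences. Let $n_Z(\varepsilon)$ and $n_S(\varepsilon)$ count the eigenvalues greater than $\varepsilon$.

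A filter bank has *accuracy* $\delta$ if every $\mu_W(z)$ with $z\in\mathbb C_\beta$ lies within Euclidean distance $\delta$ of its span. Let $k_{\rm opt}(\delta)$ be the least size of such a bank. Let $k_Z(\delta)$ and $k_S(\delta)$ be the least sizes when the bank consists of top eigenvectors of $Z$ or of $S$. Logarithms are natural. Unless stated otherwise, constants may depend on $\beta$ and on nothing else.

### 1.2 Main Results

For every fixed $a>1$, we prove
$$n_Z(W^{-a})=\frac{\beta W}{\pi}+\frac{3a-2+o(1)}{2\pi^2}\log^2W .$$
Theorem 3.2 gives a version that is uniform down to exponentially small thresholds. The results have three main features.

1. **A delayed cutoff.** The eigenvalues remain $W^{-1+o(1)}$ for about $\log^2W/(2\pi^2)$ indices beyond $k^\star$ before they plunge.
2. **An optimal filter count.** Accuracy $W^{-a}$, for fixed $a>0$, takes $k^\star+\frac{3}{\pi^2}(a+\frac14+o(1))\log^2W$ filters. The lower bound holds for every filter bank.
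3. **Slepian sequences are suboptimal.** At high accuracy they lose a constant factor in the second-order term, and this factor grows as the sector narrows.

| Filter bank | Number of filters | Source |
|---|---|---|
| Eigenvectors of $Z$ | $O(k^\star L\log W)$ | [5] |
| Eigenvectors of $Z$ | $k^\star+(3+o(1))\Delta$ | Theorem 4.1 |
| Best possible | $k^\star+(3+o(1))\Delta$ | Theorem 4.1 |
| Slepian sequences | $k^\star+(\max\{4,2\pi/\beta\}+o(1))\Delta$ | Theorem 4.2 |

*Table 1. Filters needed for accuracy $e^{-L}$ when $\log W\ll L\ll W$. Here $\Delta=\pi^{-2}L\log(W/L)$.*

## 2 Related Work

**Spectral filtering.** The method originates in [6], and [10] develops filters for narrow sectors. The closest result to ours is the estimate $\sigma_k(Z)\le C\exp(-ck/(k^\star\log W))$ of [5]. For fixed $\beta$ and $k\le W$ its exponent tends to zero, so it does not explain the observed collapse. Predictors that also regress on past outputs can use far fewer parameters [11]. Our lower bounds concern input filters and do not apply to them.

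**The two Hadamard factors.** Landau and Widom [9] proved the two-term counting law for time and band limiting, and Slepian [13] developed the discrete theory. Bounds uniform in the threshold are due to Karnik, Romberg and Davenport [7] and, for the continuous operator, Kulikov and Dam Larsen [8]. Beckermann and Townsend [1] bound the numerical rank of the Hilbert matrix. These results treat the arc or a radius separately. The second-order term for $Z$ depends on how the two meet.

**Analytic methods.** Bounding widths by prescribing zeros is classical; see Fisher and Micchelli [4]. Our upper bound also borrows the device of opening a contour until its jumps are negligible, due to Deift and Zhou [3].

## 3 The Spectrum of the Information Matrix

An additive upper bound follows quickly from known results, uniformly in the aperture.

**Proposition 3.1 (Additive Cutoff).** *There is an absolute constant $C$ such that $n_Z(\varepsilon)\le k^\star+C\log W\log(1/\varepsilon)$ for all $\beta$, all $W$ and all $\varepsilon\le1/2$.*

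*Proof.* Carleman's inequality [2] states that $\int_\Omega|f|^2dA\le\frac1{4\pi}(\int_{\partial\Omega}|f||dz|)^2$ for $f$ holomorphic on a closed Jordan domain $\Omega$ with rectifiable boundary. Applying it to the square of a polynomial $p$ and using Cauchy–Schwarz gives
$$\int_{\mathbb C_\beta}|p|^2dA\le\frac12\int_{\partial\mathbb C_\beta}|p|^2|dz| .$$
The arc contributes the quadratic form of $S$. Each straight edge contributes a unitary conjugate of the Hilbert matrix $H=(1/(j+k+1))$. By Weyl's inequality, $n_Z(3\varepsilon/2)\le n_S(\varepsilon)+2n_H(\varepsilon)$. Both $n_S(\varepsilon)-k^\star$ and $n_H(\varepsilon)$ are at most an absolute constant times $\log W\log(1/\varepsilon)$, by [7] and [1]. ∎

This argument ignores the overlap between the arc and the edges. The main theorem accounts for it. Define the remainder
$$R(M)=M+\log W\log\log W .$$

**Theorem 3.2 (Second-Order Information Cutoff).** *There is $\kappa=\kappa(\beta)$ such that, for $e^{-W}\le\varepsilon\le W^{-1}(\log W)^{-\kappa}$ and $M=\log(1/\varepsilon)$,*
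$$n_Z(\varepsilon)=\frac{\beta W}{\pi}+\frac1{2\pi^2}\,\log\frac1{\varepsilon^3W^2}\,\log\frac WM+O(R(M)).$$

The remainder is of smaller order than the second term whenever $M=o(W)$.

*Proof Sketch.* Eigenvectors with small eigenvalues correspond to polynomials that are small on the sector and carry their mass on the complementary arc. We model them by $(P_1-P_2)r$, where $P_1$ dominates inside the disk, $P_2$ dominates outside, and $r$ is rational. On the complementary arc both $P_i$ have modulus one. The dimension of the space is essentially the number of points there at which their phases agree.

Forcing $P_1$ and $P_2$ to be small on the sector slows their relative phase and removes some of these points. At each corner, $P_1$ must decay across an angle $\pi/2$ to reach the straight edge, while $P_2$ has an angle $\pi$ in which to reach the arc. The losses are inversely proportional to these angles, which gives the factor $3=2+1$. The maximum principle shows that the count cannot be improved. Appendices A–C contain the full proof.

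**Corollary 3.3 (Plateau and Plunge).** *For fixed $t\ge0$ and $k=k^\star+\lceil t\log^2W\rceil$,*
$$\sigma_k(Z)=W^{-\max\{1,\ \frac23(1+\pi^2t)\}+o(1)} .$$

*Proof.* Apply Theorem 3.2 with $\varepsilon=W^{-a}$ for each fixed $a>1$. This gives the lower bound, and also the upper bound when the maximum exceeds $1$. In the remaining case use $\sigma_k\le\operatorname{tr}(Z)/k\le\beta(1+\log W)/k$. ∎

## 4 Performance Guarantee

Eigenvalues measure error averaged over the sector. The same method determines the worst-case error.

**Theorem 4.1 (Optimal Number of Filters).** *There is $\kappa=\kappa(\beta)$ such that, for $We^{-W}\le\delta\le(\log W)^{-\kappa}$ and $M=\log(W/\delta)$,*
$$k_{\rm opt}(\delta)=\frac{\beta W}\pi+\frac3{\pi^2}\log\frac{W^{1/4}}\delta\,\log\frac WM+O(R(M)),$$
$$k_{\rm opt}(\delta)\le k_Z(\delta)\le\frac{\beta W}\pi+\frac3{\pi^2}\log\frac{W^{2/3}}\delta\,\log\frac WM+O(R(M)).$$

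The filters of [5] are described there as a Slepian basis. The next theorem separates them from the actual Slepian sequences.

**Theorem 4.2 (Sector Filters versus Slepian Sequences).** *Let $W\to\infty$ with $\log(1/\delta)/\log W\to\infty$ and $\log(1/\delta)/W\to0$. Then*
$$\frac{k_Z(\delta)-k^\star}{k_{\rm opt}(\delta)-k^\star}\to1,\qquad\frac{k_S(\delta)-k^\star}{k_{\rm opt}(\delta)-k^\star}\to\max\Big\{\frac43,\frac{2\pi}{3\beta}\Big\}.$$

For prediction over $T$ rounds, [5] takes $\Theta(k^\star\log^2(T\beta W))$ filters to make the approximation error negligible. An additive excess is enough.

**Corollary 4.3.** *In (1), suppose that $\sum_j|\gamma_j|\le\Gamma$ with $\Gamma\ge1$, and that the inputs have modulus at most one. Use as filters the top*
$$\min\{W,\ k^\star+\lceil C\log W\log(\Gamma TW)\rceil\}$$
*eigenvectors of $Z$. Then some fixed linear readout of the filtered histories has total squared error at most $1$ over $T$ rounds.*

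*Proof.* Take $\delta=(\Gamma W\sqrt T)^{-1}$. Either the bank spans $\mathbb C^W$, or Theorem 4.1 shows that it has accuracy $\delta$. Project each mode onto its span. The error in each round is at most $\Gamma\delta\sqrt W\le T^{-1/2}$. ∎

## 5 Conclusion

The damped modes of a sector leave the Shannon number unchanged and alter the next term, by an amount determined by the two corners. This fixes the position and slope of the cutoff and shows that the eigenvectors of $Z$ outperform Slepian sequences at high accuracy.

The laws are asymptotic, and the remainder can dominate at windows as short as $W=100$. We have not identified the next term or made the sharp laws uniform as $\beta\to0$.

## A Polynomials on the Sector

Write $K=\mathbb C_\beta$. Let $I$ be its arc and $J$ the rest of the unit circle. Let $\mathcal P$ be the polynomials of degree less than $W$, with $\|p\|^2=\frac1{2\pi}\int|p(e^{i\omega})|^2d\omega$. Define $\|p\|_I$ by restricting the integral to $I$.

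Identify $v\in\mathbb C^W$ with $p(z)=v^\dagger\mu_W(z)$. By the min-max principle and duality, $n_Z(\varepsilon)$, $n_S(\varepsilon)$ and $k_{\rm opt}(\delta)$ are the least codimensions of subspaces of $\mathcal P$ whose unit vectors satisfy, respectively,
$$\int_K|p|^2dA\le\varepsilon,\qquad 2\pi\|p\|_I^2\le\varepsilon,\qquad \max_K|p|\le\delta.\tag{2}$$

Throughout the appendices, $W$ is large and $\log W\le M\le c_0W$ for a small constant $c_0$. For bounded $W$ or for $M>c_0W$, the formulas in Theorems 3.2 and 4.1 are absorbed by their remainders.

### A.1 A Conformal Coordinate

Define
$$s=x+i\phi=\operatorname{Log}\frac{z-e^{i\beta}}{e^{i\beta}z-1}=\operatorname{Log}\frac{\sin((\omega-\beta)/2)}{\sin((\omega+\beta)/2)},\qquad z=e^{i\omega}.$$
This maps the disk to $0<\phi<\pi$, the arc $J$ to $\mathbb R$, and the exterior to $-\pi<\phi<0$. It satisfies $s(1/\bar z)=\overline{s(z)}$. In the disk, $\phi/\pi$ is the harmonic measure of $I$, so on each circle $|z|=t$ it decreases with $|\arg z|$.

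On the edges $z=te^{\pm i\beta}$, direct calculation gives $\cot\phi=\frac{1-t}{1+t}\cot\beta$. Hence
$$|2\phi/\pi-1|\le|\cot\beta|(1-|z|)\ \text{ on the edges},\qquad 2\phi/\pi\ge1-|\cot\beta|(1-|z|)\ \text{ on }K.\tag{3}$$
It also follows that $\inf_K\phi=\phi_0:=\min\{\beta,\pi/2\}$.

Let $\rho(z)=\min_\pm|z-e^{\pm i\beta}|$, and let $\eta(z)$ be $\rho(z)$ clipped to $[1/W,1]$. Then
$$e^{-|x|}\asymp\min\{\rho,1\},\qquad\log(1/\eta)=\min\{|x|,\log W\}+O(1).\tag{4}$$

### A.2 Two Pointwise Estimates

**Lemma A.1.** *Let $E=e^{-a}\eta^b$ with $|b|\le1$. If $\|p\|\le1$ and $\|p/E\|_I\le1$, then for $|z|<1$,*
$$\sqrt{1-|z|^2}\,|p(z)|\le C\,E(z)^{\phi(z)/\pi}.$$

*Proof.* Let $O$ be the outer function with modulus $E$ on $I$ and $1$ on $J$. Then $\|p/O\|_{H^2}^2\le2$, so $\sqrt{1-|z|^2}\,|p(z)|\le\sqrt2\,|O(z)|$.

We have $\log|O(z)|=\int_I\log E\,d\nu_z$, where $\nu_z$ is harmonic measure. By (4), $\log E(\zeta)\le\log E(z)+|x(\zeta)-x(z)|+C$. Since $(x-x(z))^2-\phi^2$ is harmonic,
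$$\int(x(\zeta)-x(z))^2d\nu_z=\phi(z)(\pi-\phi(z))\le\pi^2/4 .$$
Thus $\log|O(z)|\le\frac{\phi(z)}\pi\log E(z)+C$. ∎

**Lemma A.2.** *Let $p\in\mathcal P$ have norm one, let $z\in K$, and put $d=1-|z|+1/W$. Then*
$$|p(z)|^2\le CM^4d^{-2}\int_{K\cap\{|w-z|\le d\}}|p|^2dA+e^{-2M}.$$

*Proof.* The domain $K$ is Lipschitz, so it contains a circular sector with vertex $z$, opening $c$ and radius $cd\le d/2$. On $|w-z|\le d$ we have $|p|\le e\sqrt W$. Hence the Taylor polynomial of $p$ at $z$ of degree $n=\lceil10M\rceil$ is within $e\sqrt W2^{-n}$ of $p$ on that sector.

Expanding in Jacobi polynomials gives $|Q(0)|^2\le\frac12(n+1)^2(n+2)^2\int_0^1|Q(t)|^2t\,dt$ whenever $\deg Q\le n$. Apply this to the Taylor polynomial along each ray of the sector and average. The truncation contributes $Cn^4W4^{-n}\le e^{-2M}$. ∎

## B Counting Small Polynomials

An *envelope* is a function $E=e^{-a}\eta^b$ with $0\le a\le M$ and $|b|\le1$, such that $E\le1$ for $\eta\in[1/W,1]$. Every envelope is at least $e^{-2M}$. For two envelopes $E_i=e^{-a_i}\eta^{b_i}$, put
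$$\mathcal N(E_1,E_2)=\frac{\beta W}\pi+\frac1{\pi^2}\int_{M/W}^1\log\frac1{E_1^2E_2}\,\frac{d\eta}\eta .$$
Set
$$X=\log(W/M),\qquad m_0=\lceil2M|\cot\beta|\rceil,\qquad h=DM/W.$$
Here $D\ge600$ is a large constant. We choose $c_0$ after $D$, so that $h\le\frac1{10}\min\{\beta,\pi-\beta,1\}$.

Considering $M\le\log^2W$ and $M>\log^2W$ separately shows that $X\log M=O(R(M))$. Therefore **multiplying the envelopes by $M^{O(1)}$ changes $\mathcal N$ by $O(R(M))$.**

### B.1 The Model Functions

In this subsection, $s$ is the coordinate built from an angle $\beta'\in\{\beta,\beta-h\}$. On $|\operatorname{Im}s|\le2\pi$, the function $\ell(s)=\sqrt{s^2+100}$ is holomorphic, with $|\ell'|\le1$ and $\ell(s)=|x|+O(1)$. For an integer $|m|\le2m_0$ and a real $\vartheta$, define
$$g_i(s)=\int_0^s(a_i+b_i\ell(u))\,du,\qquad P_1=z^me^{2ig_1(s)/\pi},\qquad P_2=e^{i\vartheta}z^We^{-ig_2(s)/\pi}.$$
Both $P_i$ have modulus one where $s$ is real. Integrating $g_i'$ vertically gives, for $|\phi|\le2\pi$,
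$$|P_1|\asymp|z|^me^{-\frac{2\phi}\pi(a_1+b_1|x|)},\qquad|P_2|\asymp|z|^We^{\frac\phi\pi(a_2+b_2|x|)}.\tag{5}$$
On the strip $\Omega=\{\beta'+h\le\operatorname{Re}\omega\le2\pi-\beta'-h\}$ we have $P_2/P_1=e^{i\psi}$, where
$$\psi(\omega)=\vartheta+(W-m)\omega-\tfrac1\pi(2g_1+g_2)(s).$$

**Lemma B.1 (Phase Count).** *On $\Omega$, $|\psi'-W|\le W/2$. The zeros of $P_1-P_2$ in $\Omega$ are real, simple and at least $1/W$ apart. They give a set $Y$ on the unit circle with*
$$|Y|=W-\mathcal N(E_1,E_2)+O(M).$$

*Proof.* On $\Omega$,
$$|ds/d\omega|=\tfrac12\big|\cot\tfrac{\omega-\beta'}2-\cot\tfrac{\omega+\beta'}2\big|\le\pi/h .$$
Also $|x|\le\log(1/h)+C$, so $|g_i'|\le CM$. Thus $|\psi'-W|\le CM+CW/D$, with $C$ independent of $D$. This is at most $W/2$ for large $D$ and small $c_0$.

Since $\psi$ is real on the real axis and $\operatorname{Re}\psi'\ge W/2$, its imaginary part vanishes nowhere else. This proves the claims about the zeros.

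At the ends of the real segment, $s=\mp X+O(1)$. Each $g_i$ is odd, and
$$g_i(X+O(1))=a_iX+\tfrac12b_iX^2+O(M)=\int_{M/W}^1\log\frac1{E_i}\,\frac{d\eta}\eta+O(M).$$
Dividing the increment of $\psi$ by $2\pi$ gives $|Y|$. ∎

### B.2 Constructing Small Polynomials

**Proposition B.2.** *There is a subspace of $\mathcal P$ of codimension at most $\mathcal N(E_1,E_2)+O(M)$ whose unit vectors satisfy*
$$\sqrt\eta\,|p|\le C(E_1+|z|^WE_2)\ \text{ on }K,\qquad\sqrt\eta\,|p|\le C(E_1^2+E_2)\ \text{ on }I.$$

*Proof.* Take $\beta'=\beta$, $m=m_0$ and $\vartheta=0$, and write $Y=\{\zeta_j\}$. Consider the rational functions
$$r(z)=\sum_j\frac{\alpha_j}{z-\zeta_j}$$
that vanish to order $n=\lceil2DM\rceil$ at both corners $e^{\pm i\beta}$. They form a space of dimension at least $|Y|-2n$. Normalize by $W\sum|\alpha_j|^2=1$, so that $\sum|\alpha_j|\le2$.

**1. A piecewise holomorphic function.** Let $\Sigma$ consist of the circles $\Sigma_\pm=\{|z|=e^{\pm h/10}\}$ and the two radial segments that join them through the corners. Between the circles, continue $P_1$ radially from the disk and $P_2$ radially from the exterior.

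Across $J$, both use the principal branch of $s$. Across $I$, the branch for $P_1$ has $\phi\in[\pi,2\pi]$ and the branch for $P_2$ has $\phi\in[-2\pi,-\pi]$. Define
$$f=P_1r\ \text{ inside }\Sigma_-,\qquad f=(P_1-P_2)r\ \text{ between the circles}.$$
The poles of $r$ cancel, so $f$ is holomorphic in each of these three regions.

**2. The jumps are negligible.** On $\Sigma_\pm$ we have $|x|\le M+C$ and $|r|\le W$, and the exponential factors in (5) are at most $e^{9M}$. Since $D\ge600$ and $m\le W/2$,
$$|P_2r|\le e^{-20M}\ \text{ on }\Sigma_-,\qquad|z^{-W}P_1r|\le e^{-20M}\ \text{ on }\Sigma_+ .$$
For $\rho\le h/2$ we again have $|r|\le W$, so the Schwarz lemma gives $|r|\le W(2\rho/h)^n$. There (5) gives $|P_i|\le Ce^{(D+4)M}\rho^{-4}$. By the choice of $n$,
$$|f|\le e^{-20M}\rho\qquad\text{for }\rho\le h/4.\tag{6}$$
This region contains the radial segments. In particular, $f$ extends continuously to the closure of each of the three regions.

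**3. Passing to a polynomial.** Put
$$p(z)=\frac1{2\pi i}\oint_{\Sigma_+}f(w)\,\frac{1-(z/w)^W}{w-z}\,dw .$$
Then $p\in\mathcal P$, and $p$ depends linearly on $r$. By Cauchy's formula, $f-p$ equals the Cauchy integrals of the jumps across $\Sigma_-$ and the segments, plus
$$\frac1{2\pi i}\oint_{\Sigma_+}(P_1-P_2)(w)\,r(w)\,\frac{(z/w)^W}{w-z}\,dw .$$
The $P_2$ part of this integral vanishes, because its integrand is holomorphic outside $\Sigma_+$ and is $O(w^{-2})$. Step 2 therefore gives
$$|f(z)-p(z)|\le Ce^{-20M}/\operatorname{dist}(z,\Sigma)\qquad(|z|\le1).\tag{7}$$

**4. The norm is bounded below.** By Lemma B.1, $|f(\zeta_j)|\ge W|\alpha_j|/2$. Hence $\sum_j|p(\zeta_j)|^2\ge W/8$ by (7). The large sieve inequality [12] gives $\sum_j|p(\zeta_j)|^2\le8W\|p\|^2$ for points of the circle with angular separation at least $1/W$. Thus $\|p\|\ge1/8$. The map $r\mapsto p$ is therefore injective, and its image has the required codimension.

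**5. Size on the sector.** Let $t_j\ge h$ be the angular distance from $\zeta_j$ to $I$. For $z\in K$ we have $|z-\zeta_j|\ge c(\rho+t_j)$. By Cauchy–Schwarz and the separation of $Y$,
$$|r(z)|^2\le\frac CW\sum_j(\rho+t_j)^{-2}\le C/\eta .$$
Suppose $\rho\ge h/4$. Then (3)–(5) and the choice of $m_0$ give
$$|P_1|\le C|z|^{m_0}E_1^{2\phi/\pi}\le CE_1,$$
and $|P_1|\le CE_1^2$ on $I$. Where $P_2$ appears in $K$, its branch has $\phi\le-\pi$, so $|P_2|\le C|z|^WE_2$. Together with (6), this proves the stated bounds for $f$.

Finally, given $z\in K$, choose $z'\in K$ with $|z-z'|\le e^{-6M}$ and $\operatorname{dist}(z',\Sigma)\ge ce^{-6M}$. If $z\in I$, choose $z'\in I$. Since $|p'|\le W^{3/2}\|p\|$ on the disk, (7) gives
$$|p(z)|\le|f(z')|+Ce^{-14M}+e^{-4M}\|p\| .$$
The last two terms are absorbed because $E_i\ge e^{-2M}$ and $\|p\|\ge1/8$. ∎

### B.3 A Uniqueness Set for Small Polynomials

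Put $\kappa_0=2\pi/\phi_0\ge4$.

**Proposition B.3.** *Suppose that $E_1,E_2\le M^{-\kappa_0}$. Suppose that every unit vector $p$ of a subspace of $\mathcal P$ satisfies*
$$\sqrt{1-|z|}\,|p(z)|\le|z|^{-m_0}E_1\ \text{ on the edges},\qquad\|p/E_2\|_I\le1.\tag{8}$$
*Then the subspace has codimension at least $\mathcal N(E_1,E_2)-O(R(M))$.*

*Proof.* Build the model functions from the envelopes $\tilde E_i=M^{\kappa_0}E_i$, with $\beta'=\beta-h$ and $m=-2m_0$. The boundary of $\Omega$ now corresponds to the rays $\arg z=\pm\beta$. Choose $\vartheta$ so that $|1-e^{i\psi}|\ge1$ at both corners. This is possible because each corner excludes one third of the values of $\vartheta$.

By Lemma B.1, it suffices to show that no unit polynomial satisfying (8) vanishes on $Y$. Suppose that $p$ does. Let $q=(z-e^{i\beta})(z-e^{-i\beta})$ and
$$F=\frac{p\sqrt q}{P_1-P_2}.$$
As a function of $\omega$, $F$ is holomorphic inside $\Omega$, continuous on $\Omega$, and of at most exponential growth. We bound it on the two rays.

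**1. The denominator.** Write $y=\operatorname{Im}\omega$. For $y>0$, Lemma B.1 gives $|e^{i\psi}|\le e^{-Wy/2}$, and $e^{i\psi}$ is within $\frac32Wy$ of its value at the corner. Thus
$$|1-e^{i\psi}|\ge\max\{1-e^{-Wy/2},\,1-\tfrac32Wy\}\ge\tfrac15 .$$
The same holds for $e^{-i\psi}$ when $y<0$. So $|P_1-P_2|\ge|P_1|/5$ inside the disk, and $|P_1-P_2|\ge|P_2|/5$ outside.

Write $x'+i\phi'$ for the coordinate of $\beta'$, and keep $\phi$ for that of $\beta$. Monotonicity of harmonic measure gives $|\phi'|\le|\phi|$. On the rays, $c\eta\le e^{-|x'|}\le CM\eta$. By (3) and (5),
$$|P_1|\ge cM^{-2}|z|^{-2m_0}\tilde E_1^{2\phi/\pi}\ge cM\,|z|^{-m_0}E_1\qquad(|z|<1),$$
$$|P_2|\ge cM^{-1}|z|^W\tilde E_2^{|\phi|/\pi}\ge cM\,|z|^WE_2^{|\phi|/\pi}\qquad(|z|>1).$$
The last step uses $\kappa_0|\phi|/\pi\ge2$.

**2. The numerator.** On the rays, $|q|\le\big||z|^2-1\big|$. Inside the disk, (8) gives $|p\sqrt q|\le\sqrt2\,|z|^{-m_0}E_1$. Outside, apply Lemma A.1 to the reversed polynomial $z^{W-1}\overline{p(1/\bar z)}$, which has the same modulus as $p$ on the circle. This gives
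$$|p\sqrt q|\le C|z|^WE_2^{|\phi|/\pi}.$$

**3. The contradiction.** We have shown that $|F|\le C/M$ on $\partial\Omega$. By Phragmén–Lindelöf, the same bound holds on $\Omega$. On $J$ we have $|P_1-P_2|\le2$, and also $|p|^2\le W$. Hence
$$\int_J|p|^2\le C\int_0^\pi\min\Big\{W,\frac1{M^2t}\Big\}\,dt\le\frac CM .$$
By (8), $\|p\|_I\le M^{-\kappa_0}$. For large $W$ these bounds contradict $\|p\|=1$. ∎

## C Proofs of the Main Theorems

### C.1 Proof of Theorem 3.2

Let $E_1=\sqrt{\varepsilon/\eta}$ and $E_2=\sqrt{\varepsilon W}$. Then
$$\mathcal N(E_1,E_2)=\frac{\beta W}\pi+\frac X{2\pi^2}(3M-2\log W+\log M),$$
which is the claimed expression up to $O(R(M))$.

**Upper bound.** Apply Proposition B.2 to $E_1/M$ and $E_2/M$. The resulting unit vectors satisfy
$$\int_K|p|^2dA\le\frac{C\varepsilon}{M^2}\int_K\Big(\frac1{\eta^2}+\frac{W|z|^{2W}}\eta\Big)dA\le\frac{C\varepsilon\log W}{M^2}\le\varepsilon .$$

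**Lower bound.** Let $\|p\|=1$ and $\int_K|p|^2dA\le\varepsilon$. On the edges $d\asymp\eta$, so Lemma A.2 gives $\sqrt{1-|z|}\,|p|\le CM^2E_1$. On $I$ we have $d=1/W$, and integrating Lemma A.2 over $I$ gives $\|p\|_I^2\le CM^4W\varepsilon$.

Thus (8) holds for $M^3E_1$ and $M^3E_2$. These are at most $M^{-\kappa_0}$ when $\varepsilon W\le(\log W)^{-\kappa}$ and $\kappa$ is large. Proposition B.3 and (2) finish the proof. ∎

### C.2 Proof of Theorem 4.1

Let $E=\delta\sqrt\eta$. Then
$$\mathcal N(E,E)=\frac{\beta W}\pi+\frac{3X}{\pi^2}\Big(\log\frac1\delta+\frac X4\Big),$$
which is the claimed expression up to $O(R(M))$.

Proposition B.2, with both envelopes equal to $E/M$, gives a subspace whose unit vectors satisfy $\max_K|p|\le\delta$. Conversely, any such unit polynomial satisfies (8) with both envelopes equal to $ME$, because $\int_Id\omega/\eta\le C\log W$. For large $\kappa$ we have $ME\le M^{-\kappa_0}$, so Proposition B.3 applies. This proves the formula for $k_{\rm opt}$.

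For $k_Z$, take $\varepsilon=\delta^2W^{-2}M^{-5}$, so that $\log(1/\varepsilon)\asymp M$. A unit polynomial orthogonal to the top $n_Z(\varepsilon)$ eigenvectors has $\int_K|p|^2dA\le\varepsilon$. Lemma A.2 gives
$$\max_K|p|^2\le CM^4W^2\varepsilon+e^{-2M}\le\delta^2 .$$
Hence $k_Z(\delta)\le n_Z(\varepsilon)$, and Theorem 3.2 gives the stated bound. ∎

### C.3 Proof of Theorem 4.2

Put $L=\log(1/\delta)$ and $\Delta=\pi^{-2}L\log(W/L)$. By Theorem 4.1, both $k_{\rm opt}$ and $k_Z$ equal $k^\star+(3+o(1))\Delta$. It remains to show that
$$k_S(\delta)=k^\star+(2\pi/\phi_0+o(1))\Delta .\tag{9}$$

**1. The prolate count.** We need the Landau–Widom law at small thresholds, and derive it for completeness. For $\varepsilon=e^{-M}$,
$$n_S(\varepsilon)=\frac{\beta W}\pi+\frac{MX}{\pi^2}+O(R(M)).\tag{10}$$
For the upper bound, use the second estimate of Proposition B.2 with $E_1^2=E_2=\sqrt\varepsilon/M$. For the lower bound, let $p$ be a unit polynomial with $2\pi\|p\|_I^2\le\varepsilon$. Lemma A.1 and (3) give (8) with $E_1=C\varepsilon^{1/4}$ and $E_2=\sqrt\varepsilon$. Proposition B.3 then applies.

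**2. Upper bound in (9).** Let $p$ be a unit polynomial orthogonal to the first $n_S(\varepsilon)$ Slepian sequences. Lemma A.1 gives $|p(z)|\le CW\varepsilon^{\phi_0/(2\pi)}$ for $z\in K$ with $|z|\le1-W^{-2}$. Chebyshev's bound on the growth of a polynomial outside an interval, applied along each radius, extends this to all of $K$ at the cost of a constant.

Accuracy $\delta$ therefore holds with $\log(1/\varepsilon)=\frac{2\pi}{\phi_0}\log(CW/\delta)$. Now apply (10).

**3. Lower bound in (9).** Fix $z_0$ in the interior of $K$, put $w=\phi(z_0)/\pi$, and fix $0<\gamma<1-w$. In this step constants may also depend on $z_0$ and $\gamma$. There is a polynomial $G$, independent of $W$, with
$$|G|\le1\ \text{ on the circle},\qquad|G|\le e^{-1}\ \text{ on }I,\qquad|G(z_0)|\ge e^{-w-\gamma}.$$
To construct it, take a smooth $u<0$ on the circle with $u<-1$ on $I$ and with Poisson integral greater than $-w-\gamma$ at $z_0$. Then truncate the Taylor series of the outer function of modulus $e^u$.

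Let $j=\lfloor(L-\log2)/(w+\gamma)\rfloor$ and $p=G^j$. Since $L=o(W)$, we have $p\in\mathcal P$. Put $k=k_S(\delta)$ and $\tau=\sigma_k(S)$, and let $p_1$ be the component of $p$ along the first $k$ Slepian sequences. The Slepian polynomials are orthogonal both on the circle and on $I$, so
$$\|p_1\|_I\le e^{-j},\qquad\|p_1\|\le Ce^{-j}\tau^{-1/2}.$$
Lemma A.1 with constant $E$ gives
$$|p_1(z_0)|\le C\|p_1\|_I^{w}\,\|p_1\|^{1-w}\le Ce^{-j}\tau^{-(1-w)/2}.$$
The bank has accuracy $\delta$, so $|(p-p_1)(z_0)|\le\delta\le\frac12e^{-j(w+\gamma)}$. Hence $|p_1(z_0)|\ge\frac12e^{-j(w+\gamma)}$. Comparing the two bounds,
$$\log\frac1\tau\ge\frac{2(1-w-\gamma)}{(1-w)(w+\gamma)}\,L-O(1).$$
Let $W\to\infty$, then $\gamma\to0$, then $w\to\phi_0/\pi$. We obtain $\liminf L^{-1}\log(1/\tau)\ge2\pi/\phi_0$.

Thus, for every fixed $0<\lambda<2\pi/\phi_0$, we eventually have $k\ge n_S(e^{-\lambda L})$. By (10), this is $k^\star+(\lambda+o(1))\Delta$, which proves (9). ∎
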